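# When Nature Reads the Reward but Not the Arm: Exact Breakdown Point and Optimal Regret for Corrupted Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit corrupted by Nature, each reward is replaced with probability $\varepsilon$ by an arbitrary outlier. Known guarantees either require a minimum gap between arms or contain a term linear in the horizon $n$. We study a Nature that knows the instance, the past and the current reward, but not the current arm. If the arms share an unknown noise law with at most $\kappa$ modes, we prove that *sublinear regret is achievable if and only if $\varepsilon<1/(2\kappa+1)$*. For unimodal noise the breakdown point is therefore $1/3$, however heavy the tails. Below this point we recover the uncorrupted rates: logarithmic regret for all gaps, $\widetilde O(d\sqrt n)$ for linear bandits, and $\widetilde O(\sqrt{kn\log|\mathcal F|})$ for contextual bandits. The linear algorithm knows neither the corruption level nor anything about the noise. If Nature also learns the arm with unknown probability $\eta$, the same algorithm pays an additional $\widetilde O(\eta\sqrt d\,n)$, which is optimal up to logarithms.

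## 1 Introduction

In a stochastic bandit, an agent repeatedly pulls an arm and learns from the reward it observes. Basu, Maillard and Mathieu (2022) introduced *bandits corrupted by Nature*. There, arm $a$ has a heavy-tailed law $P_a$, and the agent observes $(1-\varepsilon)P_a+\varepsilon H_a$ with $H_a$ arbitrary. They found that corruption shrinks every gap, and that small gaps disappear altogether. Worst-case regret is then linear for every $\varepsilon>0$. They also asked for adaptation to unknown $\varepsilon$, for worst-case bounds, and for linear and contextual extensions.

**A Motivating Example: Blinded Counting.** Basu et al. consider a bee-keeper who compares treatments by counting dead mites, and who sometimes miscounts. Such errors may depend on the true count, on the season and on earlier results. If the samples are unlabelled, however, the errors can depend on the current treatment only through the true count. Epidemiologists call such errors *non-differential* (Bross, 1954).

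It is not obvious that blinding helps, since the reward itself carries information about the arm. By replacing high rewards with very low values, and low rewards with very high ones, Nature can reverse the order of the observed means at any $\varepsilon>0$.

**Our Contributions.** We address three questions.

> 1. How much unbounded, reward-dependent corruption is compatible with sublinear regret?
> 2. What does corruption cost below that level, when $\varepsilon$ and the noise are unknown?
> 3. Do the answers persist for linear and contextual bandits?

*1. The breakdown point.* For noise with at most $\kappa$ modes, the answer is governed by the margin
$$\gamma\triangleq1-(2\kappa+1)\varepsilon .$$
If $\gamma\le0$, two instances with different best arms produce identical observations. For small $\gamma>0$, regret of order $\sqrt n/\gamma$ is unavoidable (Theorem 1).

*2. Logarithmic regret without a minimum gap.* Whenever $\gamma>0$, a signed Kolmogorov–Smirnov test orders any two arms (Theorem 2). This gives regret $O(\gamma^{-2}\sum_a\log n/\Delta_a)$ at unit scale, where $\Delta_a$ are the true gaps (Theorem 3).

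*3. Optimal rates for structured bandits.* Our main upper bound (Theorem 4) is
$$\widetilde O\big((d\sqrt n+\eta\sqrt d\,n)/\gamma\big)$$
at unit scale, on any finite action set in $\mathbb R^d$. The only inputs of the algorithm are the action set and $n$. The corrupted observations need not be linear in the action, so the algorithm uses comparisons in place of regression. Theorem 5 treats adversarial contexts and general finite function classes.

Proofs are in the Appendix.

## 2 Related Work

| Work | Setting | Corruption depends on | Guarantee at constant $\varepsilon$ |
|---|---|---|---|
| Basu et al. (2022) | $k$ arms, finite variance | arm | $\log n$ above a minimum gap |
| Agrawal et al. (2024) | $k$ Gaussian arms | arm, time | optimal $\log n$ above a minimum gap |
| Chen et al. (2021) | linear contextual | arm, history | linear in $n$ |
| Liu et al. (2024); Tani and Futami (2026) | linear, corruption budget | arm, history | linear in $n$ |
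| This work | $k$ arms, linear, contextual | reward, history | uncorrupted rates iff $\gamma>0$ |

*Corrupted bandits.* When outliers may depend on the arm, the best arm is not always identifiable (Altschuler et al., 2019; Agrawal et al., 2024). For linear bandits with bounded corruptions and a known budget $C_\infty$, Liu et al. (2024) obtain the optimal rate $\widetilde O(d\sqrt n+\sqrt d\,C_\infty)$. In our model this budget can be of order $\varepsilon n$ even after clipping the observations. Our linear term involves only the arm-dependent part $\eta$ of the corruption.

*Order-preserving perturbations.* Sublinear regret is known for Bernoulli rewards passed through known channels (Gajane et al., 2018), for bounded additive terms common to all arms (Krishnamurthy et al., 2018), and for adversaries that preserve the gaps (Zimmert and Seldin, 2021). The Massart bandits of Diakonikolas et al. (2024) assume that the observed means are correctly ordered. Here the observed means may be reversed or undefined. Randomizing pulls to cancel time trends is a standard device; see Allesiardo et al. (2017).

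*Learning from comparisons.* Sorting a few points and inferring the position of the others is due to Kane et al. (2017). Cohen-Addad et al. (2025) apply this idea, and also the linear span of tied pairs, to optimization with exact comparisons. Our comparisons are noisy, have unknown resolution and cost regret. To count them we combine the bucketing argument of Russo and Van Roy (2013) with the greedy tree of Imase and Waxman (1991). Our contextual algorithm combines Exp4 (Auer et al., 2002) with antisymmetric payoffs, as in contextual dueling bandits (Dudík et al., 2015).

## 3 Bandits corrupted by a blinded Nature: Problem formulation

**Notations.** Arm $a\in\mathcal A$ has law $P_a$ and distribution function $F_a$. We write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ and $\tau(a,b)=\sup_y|F_a(y)-F_b(y)|$. The image of a law $P$ under a Markov kernel $W$ is $PW$. Throughout, $n\ge2$, and $O(\cdot)$ hides only absolute constants.

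**Problem Formulation.** Round $t$ proceeds as follows.

1. Nature, knowing the instance, the policy and the entire past, chooses a Markov kernel $W_t$ on $\mathbb R$.
2. The agent draws $A_t$ using fresh private randomness, and earns $X'_t\sim P_{A_t}$.
3. With probability $1-\varepsilon$ the agent observes $X_t=X'_t$. Otherwise it observes $X_t\sim W_t(\cdot\mid X'_t)$.

We also allow a *leak* $\eta\ge0$. That is, we only require that the law $Q_{t,a}$ of $X_t$, given the past and $A_t=a$, satisfies
$$\mathrm{TV}\big(Q_{t,a},\,(1-\varepsilon)P_a+\varepsilon P_aW_t\big)\le\eta\qquad\text{for all }a.\tag{1}$$

**Remark 1 (The leak).** Condition (1) holds if, with probability $\eta$, Nature sees the arm and reports whatever it likes. Thus the corruption of Basu et al. at level $\varepsilon'$ is covered by $(\varepsilon,\eta)=(0,\varepsilon')$.

**Remark 2 (Randomization).** Against a deterministic policy, Nature can compute $A_t$ from the past. Blinding therefore helps only randomized agents.

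**Inliers.** Arm $a$ *dominates* arm $b$ if $F_a\le F_b$.

**Definition 1.** Let $\kappa\ge1$. An instance is *$\kappa$-ordered* if, in every pair of arms $a,b$, one dominates the other and $\mathrm{TV}(P_a,P_b)\le\kappa\,\tau(a,b)$.

Families whose densities cross once are $1$-ordered. Examples are the Bernoulli laws, the Poisson laws, and the Pareto laws of a given shape.

Our main example is the *location model*, in which $P_a$ is the law of $\mu_a+\xi$ and the noise $\xi$ has an unknown law $P$. Let $C(x)=\sup_yP((y-x,y])$ be its concentration function. The instance has *scale* $S$ if $C(S)\ge1/2$ and $|\mu_a-\mu_b|\le S$ for all $a,b$. No moment of $\xi$ is assumed to exist. Let $\mathcal U_\kappa$ be the class of mixtures of $\kappa$ unimodal densities. It contains every density with at most $\kappa$ modes.

**Lemma 1 (Location model).** *In a location instance of scale $S$:*

1. *If $\mu_a\ge\mu_b$, then $a$ dominates $b$ and $\tau(a,b)=C(\mu_a-\mu_b)$.*
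2. *$C$ is nondecreasing, $C(jx)\le jC(x)$ for integers $j\ge1$, and $|\mu_a-\mu_b|\le4S\,\tau(a,b)$.*
3. *If $P\in\mathcal U_\kappa$, the instance is $\kappa$-ordered.*

**Corrupted regret.** Outside the location model, $\mu_a$ denotes the mean of $P_a$, assumed finite. With $\Delta_a=\max_b\mu_b-\mu_a$, the regret is $\mathfrak R_n=\mathbb E\sum_{t\le n}\Delta_{A_t}$. For integrable rewards this is the corrupted regret of Basu et al.

## 4 Lower bounds under reward-dependent corruption

**Theorem 1 (Breakdown).** *Let $\kappa\ge1$ be an integer, $\varepsilon\ge1/(4\kappa+2)$ and $\eta=0$. For every policy there are a two-armed location instance of scale $1$, with bounded noise in $\mathcal U_\kappa$, and a time-independent kernel, such that*
$$\mathfrak R_n\ge\frac{1}{36(2\kappa+1)^2}\times\begin{cases}\min\{n,\sqrt n/\gamma\}&\text{if }\gamma>0,\\ n&\text{if }\gamma\le0.\end{cases}$$

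The dependence on the dimension and on the leak follows from known constructions.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge d^2$ and $\varepsilon,\eta\in[0,1]$, there is a finite $\mathcal A\subset\mathbb R^d$ on which every policy has*
$$\mathfrak R_n\ge c\min\Big\{n,\ d\sqrt n+\eta n\sqrt{d/\log n}\Big\}$$
*for some instance $\mu_a=\langle\theta,a\rangle$ of scale $2$ with standard Gaussian noise.*

## 5 Robust bandit algorithm: A signed Kolmogorov–Smirnov test and upper bound on the regret

From now on, the instance is $\kappa$-ordered and $\gamma>0$. In particular, $\varepsilon<1/3$ and $\varepsilon\kappa<(1-\varepsilon)/2$.

### 5.1 The effect of corruption on a pair of arms

Let $G_{t,a}$ be the distribution function of $Q_{t,a}$.

**Lemma 2.** *For all $t$, $a$, $b$ and $y$,*
$$\big|(G_{t,b}-G_{t,a})(y)-(1-\varepsilon)(F_b-F_a)(y)\big|\le\varepsilon\kappa\,\tau(a,b)+2\eta .$$

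This explains the threshold. Suppose that $a$ dominates $b$ and $\eta=0$, and write $\tau=\tau(a,b)$. The clean curve $(1-\varepsilon)(F_b-F_a)$ is nonnegative and has a peak of height $(1-\varepsilon)\tau$. Nature can lower the peak by at most $\varepsilon\kappa\tau$, and can dig a trough of at most the same depth. The height of the peak still exceeds the depth of the trough by $\gamma\tau$.

### 5.2 Concentration of the test in the corrupted setting

The position of the peak is unknown. We select candidate positions on a separate sample, because an adaptive Nature can defeat uniform convergence over all thresholds.

> **Test$(a,b,r)$**, for $0<r\le1$. Let $m=\lceil512\,r^{-2}\log n\rceil$.
> 1. Pull each of $a$ and $b$ exactly $m$ times. Let $\mathcal Y$ be the set of observations.
> 2. For $m$ further rounds, pull $a$ or $b$ according to a fair coin. Put $s_t=1$ if $A_t=b$, and $s_t=-1$ otherwise.
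> 3. Using these last rounds, set $\widehat D(y)=\frac2m\sum_ts_t\mathbf 1\{X_t\le y\}$.
> 4. Return $Z=\max_{\mathcal Y}\widehat D+\min_{\mathcal Y}\widehat D$ and $K=\max_{\mathcal Y}|\widehat D|$.

**Theorem 2 (Concentration).** *Let $r\ge8\eta$ and $\tau=\tau(a,b)$. Conditionally on the past, a test that fits within the horizon satisfies the following with probability at least $1-2n^{-3}$:*

- *$\tau/3-r\le K\le3\tau/2+r$;*
- *$Z\ge\gamma\tau-2r$ if $a$ dominates $b$, and $-Z\ge\gamma\tau-2r$ if $b$ dominates $a$.*

Let $\mathcal G$ be the event that these conclusions hold for every completed test with $r\ge8\eta$. There are at most $n$ tests, so $\mathbb P(\mathcal G)\ge1-2n^{-2}$.

### 5.3 `KS-Elim`: Algorithm and regret bound

> **Algorithm 1 (`KS-Elim`).** All arms start active. For $r=1,\frac12,\frac14,\dots$:
> 1. If one arm is active, play it until the end.
> 2. Take any active arm as champion $c$. For each other active arm $a$ in turn, replace $c$ by $a$ if Test$(a,c,r)$ returns $Z>2r$.
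> 3. Deactivate each active $a\ne c$ for which Test$(c,a,r)$ returns $Z>2r$.

**Theorem 3 (Logarithmic regret).** *Suppose there are finitely many arms and a unique best arm $\star$. Let $\tau_a=\tau(\star,a)$ and $B=\max_{a\ne\star}\Delta_a/\tau_a$. If $\eta\le\gamma\min_{a\ne\star}\tau_a/128$, then `KS-Elim` satisfies*
$$\mathfrak R_n=O\Big(\frac{B}{\gamma^2}\sum_{a\ne\star}\frac{\log n}{\tau_a}\Big)=O\Big(\frac{B^2}{\gamma^2}\sum_{a\ne\star}\frac{\log n}{\Delta_a}\Big).$$

In the location model, $B\le4S$. When $\eta=0$, the gaps may be arbitrarily small.

## 6 `SortCover`: A parameter-free algorithm for linear bandits

Consider the location model with a finite set $\mathcal A\subset\mathbb R^d$ and $\mu_a=\langle\theta^\star,a\rangle$. A test reveals the sign of $\mu_a-\mu_b$, but it reveals the magnitude only through the unknown function $C$, and only up to a constant factor. Our plan is to sort a few actions and show that every other action is close in value to one of them.

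**Two subroutines.**

- **Far$(a,b,\lambda)$** runs Test$(a,b,\lambda/12)$ and answers *yes* if $K>\lambda/4$.
- **Order$(a,b)$** runs Test$(a,b,r)$ for $r=1,\frac12,\dots$ until $|Z|>2r$. It declares $a$ the better action if $Z>0$, and $b$ otherwise.

**Lemma 3.** *Suppose that $\mathcal G$ holds, $0<\lambda\le1$ and $\gamma\lambda\ge576\eta$. If Far$(a,b,\lambda)$ answers no, then $\tau(a,b)\le\lambda$. If it answers yes, then $\tau(a,b)>\lambda/9$, and a subsequent call to Order$(a,b)$ is correct. These calls use $O(\log n/(\gamma\lambda)^2)$ rounds.*

**The algorithm.** Put $D=\lceil3d\log(1+64dn^3)\rceil$ and $M=\lceil\sqrt D\rceil$. Phase $\ell$ has an active set $\mathcal A_\ell$, which defines the width $w(\theta)=\max_{a,b\in\mathcal A_\ell}\langle\theta,a-b\rangle$. The phase maintains three objects:

- a list $\mathcal L$ of actions, sorted from worst to best;
- a collection $\mathcal T$ of differences of tied actions;
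- a tolerance $\rho=\max(N,1)/(8n)$, where $N$ is the number of rounds spent so far in the phase.

We say that $s\in\mathcal L$ *covers* $a$ if every $\theta$ whose values are nondecreasing along $\mathcal L$ satisfies
$$\langle\theta,a-s\rangle^2\le\rho^2w(\theta)^2+\sum_{z\in\mathcal T}\langle\theta,z\rangle^2.\tag{2}$$

> **Algorithm 2 (`SortCover`).** Let $\mathcal A_0=\mathcal A$. For $\ell=0,1,\dots$, with $h_\ell=2^{-\ell}$ and $\lambda_\ell=h_\ell/(9M)$:
> 1. If $\mathcal A_\ell$ is a singleton, play it until the end. Otherwise let $\mathcal L$ consist of one active action, and let $\mathcal T=\emptyset$.
> 2. While some $a\in\mathcal A_\ell$ is covered by no element of $\mathcal L$, *query* $a$ by binary search in $\mathcal L$. At each pivot $s$, call Far$(a,s,\lambda_\ell)$.
>    - If the answer is no, add $a-s$ to $\mathcal T$ and end the query (a *tie*).
>    - If it is yes, continue the search according to Order$(a,s)$.
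>
>    If the search ends without a tie, insert $a$ in $\mathcal L$.
> 3. Fix a cover $s(a)$ of each $a\in\mathcal A_\ell$, with $s(a)=a$ on $\mathcal L$. Let $b_\ell$ be the top of $\mathcal L$.
> 4. Call Far$(s,b_\ell,h_\ell)$ for each $s\in\mathcal L\setminus\{b_\ell\}$. Obtain $\mathcal A_{\ell+1}$ by removing every $a$ whose cover $s(a)$ received a yes.

By homogeneity, checking (2) amounts to solving two convex programs. The algorithm solves a number of them polynomial in $|\mathcal A|$ and $n$. The key fact is that few queries are needed, whatever the size of $\mathcal A$.

**Lemma 4 (Number of queries).** *Each phase has at most $D$ ties. For every $\rho_0\in[\frac1{8n},\frac18]$, at most $O(D\log n/\rho_0)$ completed queries of a phase begin with $\rho\ge\rho_0$.*

**Theorem 4 (Linear bandits).** *On every $\kappa$-ordered linear instance of scale $S$ with $\gamma>0$, and for every $\eta\geq 0$, `SortCover` satisfies*
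$$\mathfrak R_n=O\Big(\frac S\gamma\Big(d\sqrt n\,\log^{7/2}n+\eta\,n\sqrt{d\log n}\Big)\Big).$$

Combining Theorems 1 and 4 with Lemma 1 answers our first question.

**Corollary 1 (Exact breakdown point).** *Fix integers $d,\kappa\ge1$ and let $\eta=0$. The minimax regret over linear instances in $\mathbb R^d$ of scale $1$ with noise in $\mathcal U_\kappa$ is $o(n)$ if and only if $\varepsilon<1/(2\kappa+1)$.*

**Discussion.**

*1. Optimality.* For fixed $\gamma>0$, Theorem 4 matches Proposition 1 up to logarithms, jointly in $d$, $n$ and $\eta$. For fixed $d$ and $\kappa$, Theorem 1 shows that the factor $1/\gamma$ in front of $\sqrt n$ is necessary.

*2. Adaptation.* The algorithm is not given $\varepsilon$, $\eta$, $\kappa$, $S$ or $P$. The growing tolerance $\rho$ balances exploration against approximation error without these parameters.

*3. Arm-dependent outliers.* Taking $\varepsilon=0$ gives a worst-case bound for linear bandits under the corruption of Basu et al., at an unknown level $\eta$.

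## 7 `KS-Exp4`: Contextual bandits

Now there are $k$ actions. At the start of round $t$, Nature chooses a context $x_t$ and reveals it. The clean reward is $f^\star(x_t,A_t)+\xi_t$, where $\xi_t\sim P$ and $f^\star$ belongs to a known finite class $\mathcal F$. Gaps are measured within each context, and each context defines a $\kappa$-ordered instance of scale $S$.

Contexts need not repeat, so we cannot run tests. Instead, each expert proposes both an action and the position of the peak. The algorithm is given a number $\gamma_0\in(0,\gamma]$. Let $m=\lceil\sqrt n\rceil$ and $J=\lceil2\log n/\gamma_0\rceil$.

**Experts.** Play action $1$ for the first $m$ rounds. An expert $e$ consists of a function $f\in\mathcal F$ and a list of $J$ closed intervals with endpoints among the residuals $X_t-f(x_t,1)$, $t\le m$. Indexing endpoints by rounds gives $E=|\mathcal F|m^{2J}$ experts.

Let $h_e(x)$ be the right endpoint of the first listed interval of length less than $x$, or $0$ if there is none. In round $t$, expert $e$ recommends $a_e\in\arg\max_af(x_t,a)$. Against a rival action $b$, it proposes the threshold
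$$y_e(b)=f(x_t,b)+h_e\big(f(x_t,a_e)-f(x_t,b)\big).$$

> **Algorithm 3 (`KS-Exp4`).** Start from uniform weights $v_{m+1}$, and let $\alpha=\min\{1/2,\sqrt{\log E/(8kn)}\}$. For $t>m$:
> 1. Draw $A_t$ from $p_t(a)=\sum_{e:a_e=a}v_t(e)$.
> 2. For all experts $e,e'$, set
> $$g_t(e,e')=\Big(\frac{\mathbf 1\{A_t=a_e\}}{p_t(a_e)}-\frac{\mathbf 1\{A_t=a_{e'}\}}{p_t(a_{e'})}\Big)\Big(\mathbf 1\{X_t\le y_e(a_{e'})\}+\mathbf 1\{X_t\le y_{e'}(a_e)\}\Big).$$
> 3. Set $L_t(e)=\sum_{e'}v_t(e')g_t(e,e')$ and $v_{t+1}(e)\propto v_t(e)\exp(-\alpha L_t(e))$.

**Theorem 5 (Contextual bandits).** *`KS-Exp4` satisfies*
$$\mathfrak R_n=O\Big(\frac S{\gamma_0}\Big(\sqrt{kn\big(\log|\mathcal F|+\gamma_0^{-1}\log^2n\big)}+\eta n\Big)\Big).$$

For fixed $\gamma_0$ and $\eta=0$, this is the uncorrupted minimax rate up to logarithmic factors in $k$ and $n$ (Agarwal et al., 2012). The algorithm enumerates all experts, so this result is statistical and makes no claim of computational efficiency.

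## 8 Conclusion

When outliers depend on the arm only through the reward, a constant fraction of unbounded corruption is compatible with the uncorrupted regret rates. The tolerable fraction is exactly $1/(2\kappa+1)$. It is set by the number of modes of the noise and does not depend on the tails. Below it, only the arm-dependent part of the corruption causes linear regret.

Three questions remain open. Our lower bounds treat $d$ and $\gamma$ separately, so the joint dependence is not settled. Theorems 4 and 5 assume a common noise law, up to the leak. Finally, we do not have an efficient contextual algorithm.

# Appendix

## A Proof of Theorems

### A.1 Proof of Theorem 1: Breakdown

Nature can imitate a smaller $\varepsilon$ by mixing its kernel with the identity. We may therefore assume $\gamma\ge0$. We build an instance whose observed laws are almost invariant under a reflection, although the reflection changes the best arm.

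**Step 1. The instance.** Let $m=\lceil8(2\kappa+1)^2\max(1,\gamma\sqrt n)\rceil$. Take the sequence $2,0,2,0,\dots,2,0$ of length $2\kappa$ and insert $m-2\kappa$ ones in its middle. Call the result $p_1,\dots,p_m$, and put $p_j=0$ for all other $j$. Then
$$p_j+p_{m+1-j}=2\cdot\mathbf 1\{1\le j\le m\},\qquad\sum_j|p_j-p_{j-1}|=4\kappa.\tag{3}$$
Let $U_j$ be the uniform law on the bin $(\frac{j-1}m,\frac jm]$, and set
$$P_2=\frac1m\sum_jp_jU_j,\qquad P_1=\frac1m\sum_jp_{j-1}U_j.$$
Cutting the sequence at its zeros shows that $P_2\in\mathcal U_\kappa$. The law $P_1$ is $P_2$ shifted by $1/m$, and the scale is $1$.

Write $\bar\nu$ for the image of a measure $\nu$ under $x\mapsto\frac{m+1}m-x$, so that $\bar U_j=U_{m+2-j}$. Let $V=U_1-U_{m+1}$, so that $\bar V=-V$. The first identity in (3) gives
$$\bar P_1-\bar P_2=P_1-P_2+\tfrac2mV.\tag{4}$$

**Step 2. The kernel.** Nature sends a reward in bin $j$ to $U_1$ if $p_{j-1}>p_j$, and to $U_{m+1}$ if $p_{j-1}<p_j$. It sends all other rewards to a law $H$ chosen below. Let $Q_1,Q_2$ be the observed laws. The second identity in (3) gives
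$$Q_1-Q_2=(1-\varepsilon)(P_1-P_2)+\tfrac{2\kappa\varepsilon}mV.$$
Together with (4), this yields
$$(\bar Q_1-\bar Q_2)-(Q_1-Q_2)=\tfrac2m\big(1-\varepsilon-2\kappa\varepsilon\big)V=\tfrac{2\gamma}mV.\tag{5}$$

**Step 3. Making $Q_2$ symmetric.** Both arms contain the flat part $\Phi=\frac1m\sum_{j=\kappa+2}^{m-\kappa}U_j$. It is symmetric and has mass $1-u$, where $u=(2\kappa+1)/m\le\varepsilon/4$. Its bins are the only bins of positive mass that are sent to $H$. Hence
$$Q_2=(1-\varepsilon)\Phi+\Psi+\varepsilon(1-u)H,$$
where $\Psi$ is a positive measure of mass $u$ that does not depend on $H$. Define $H$ by
$$\varepsilon(1-u)H=\bar\Psi+v\,(U_1+U_{m+1}),\qquad v=\tfrac12\big(\varepsilon(1-u)-u\big)\ge\varepsilon/4.$$
Then $\bar Q_2=Q_2$, and (5) becomes $\bar Q_1-Q_1=\frac{2\gamma}mV$. Both $Q_1$ and $\bar Q_1$ are at least $v(U_1+U_{m+1})$. Therefore
$$\mathrm{KL}(Q_1,\bar Q_1)\le\chi^2(Q_1,\bar Q_1)\le\frac{8\gamma^2}{vm^2}\le\frac{64(2\kappa+1)\gamma^2}{m^2}\le\frac1{27n}.$$

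**Step 4. Conclusion.** Reflect both arms and the kernel. This gives an admissible instance with observed laws $(\bar Q_1,Q_2)$, in which arm 2 is better by $1/m$. By the chain rule and Pinsker's inequality, the laws of the two observed histories are within total variation $1/2$. The two regrets thus sum to at least $n/(2m)$. Since $m\le9(2\kappa+1)^2\max(1,\gamma\sqrt n)$, the theorem follows. ∎

### A.2 Proof of Theorem 2: Concentration of the test

Exchanging $a$ and $b$ negates $\widehat D$. So assume that $a$ dominates $b$, and let $D_0=F_b-F_a$, which takes values in $[0,\tau]$.

**Step 1. With probability at least $1-n^{-4}$, some $y\in\mathcal Y$ has $D_0(y)\ge\tau-r/2$.** Choose $y^*$ with $D_0(y^*)\ge\tau-r/8$. If $F_b(y^*)\le3r/8$, then $\tau\le r/2$ and every $y$ works. Otherwise, let
$$I=\{y\le y^*:F_b(y)\ge F_b(y^*)-3r/8\}.$$
By right-continuity, $I$ is a closed interval, and $P_b(I)\ge3r/8$. Since $F_a$ is nondecreasing, $D_0\ge\tau-r/2$ on $I$. By (1), each pull of $b$ lands in $I$ with conditional probability at least $\frac23\cdot\frac{3r}8-\frac r8=\frac r8$. All $m$ pulls miss $I$ with probability at most $e^{-mr/8}\le n^{-4}$.

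**Step 2. Deviations.** Condition on the history before the randomized rounds, and fix $y\in\mathcal Y$. The variable $2s_t\mathbf 1\{X_t\le y\}$ lies in $[-2,2]$ and has conditional mean $(G_{t,b}-G_{t,a})(y)$. By the Azuma–Hoeffding inequality, $\widehat D(y)$ is within $r/4$ of the average of these means, except with probability $2e^{-mr^2/128}\le2n^{-4}$.

We have $|\mathcal Y|\le2m$ and $3m\le n$, so the total failure probability is at most $2n^{-3}$. Outside the failure event, Lemma 2 gives
$$|\widehat D(y)-(1-\varepsilon)D_0(y)|\le\varepsilon\kappa\tau+r/2\qquad\text{for all }y\in\mathcal Y.$$

**Step 3. Conclusion.** Steps 1 and 2 imply
$$\max_{\mathcal Y}\widehat D\ge(1-\varepsilon-\varepsilon\kappa)\tau-r,\qquad\min_{\mathcal Y}\widehat D\ge-\varepsilon\kappa\tau-r,\qquad K\le(1-\varepsilon+\varepsilon\kappa)\tau+r.$$
Adding the first two inequalities bounds $Z$. The bounds on $K$ follow from $1-\varepsilon-\varepsilon\kappa\ge1/3$ and $1-\varepsilon+\varepsilon\kappa\le3/2$. ∎

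### A.3 Proof of Theorem 3: Regret of `KS-Elim`

All gaps are at most $B$, so $\mathcal G^c$ contributes $O(B)$. On $\mathcal G$, we prove by induction that at the start of phase $r$, arm $\star$ is active and every active arm has $\tau_a\le16r/\gamma$. This is clear for $r=1$.

Suppose it holds at $r$ and a suboptimal arm is active. The assumption on $\eta$ then gives $r\ge8\eta$, so Theorem 2 applies. An outcome $Z>2r$ shows that the second arm of the test does not dominate the first. Hence $\star$ is not deactivated, and each champion dominates its predecessor.

When $\star$ is examined, either it becomes champion or $\tau(\star,c)\le4r/\gamma$. By dominance, the final champion also satisfies this inequality. A surviving arm $a$ either dominates the final champion $c$ or has $\tau(c,a)\le4r/\gamma$. In both cases $\tau_a\le8r/\gamma$, which completes the induction.

A phase with $k_r$ active suboptimal arms runs at most $2k_r$ tests. Each lasts $O(r^{-2}\log n)$ rounds, and each round costs at most $16Br/\gamma$. Arm $a$ contributes to $k_r$ only while $r\ge\gamma\tau_a/16$. Summing the geometric series gives the first bound. The second follows from $1/\tau_a\le B/\Delta_a$. ∎

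### A.4 Proof of Theorem 4: Regret of `SortCover`

We may assume $d\le n$, since otherwise the trivial bound $Sn$ suffices. Then $D=O(d\log n)$. The event $\mathcal G^c$ contributes $O(S)$, so we work on $\mathcal G$.

Put $B=4S$. Let $w_\ell$ be the width of $\theta^\star$ on $\mathcal A_\ell$, and let $N_\ell$ be the number of rounds that phase $\ell$ spends on queries. Call phase $\ell$ *reliable* if $\gamma\lambda_\ell\ge576\eta$. The reliable phases form an initial segment, and Lemma 3 applies to all their calls.

**Step 1. There are $O(\log n)$ phases.** Suppose $|\mathcal A_\ell|\ge2$, and let $s$ be the initial element of the list. Take any $\theta$ with $w(\theta)>0$. Some active $a$ has $|\langle\theta,a-s\rangle|\ge w(\theta)/2$, and this $a$ is uncovered. The phase therefore starts with a call to Far, which needs more than $4^\ell$ rounds.

**Step 2. Elimination loses little.** Consider a completed reliable phase. Its covers are fixed at tolerance $\rho_\ell=N_\ell/(8n)\le1/8$. Let $\delta=\max_{z\in\mathcal T}|\langle\theta^\star,z\rangle|$, with $\delta=0$ if there are no ties. By Lemmas 1 and 3, $C(\delta)\le\lambda_\ell$. Lemma 1 then gives
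$$C(M\delta)\le h_\ell/9,\qquad M\delta\le Bh_\ell/9.$$
The list is correctly sorted and $|\mathcal T|\le D\le M^2$. Applying (2) to $\theta^\star$ yields
$$|\mu_a-\mu_{s(a)}|\le\rho_\ell w_\ell+M\delta\qquad\text{for all }a\in\mathcal A_\ell.\tag{6}$$

If $a$ is removed, then $C(\mu_{b_\ell}-\mu_{s(a)})>h_\ell/9\ge C(M\delta)$. By monotonicity, $\mu_{b_\ell}-\mu_{s(a)}>M\delta$, and (6) gives $\mu_a\le\mu_{b_\ell}+\rho_\ell w_\ell$. Since $b_\ell$ survives,
$$\max_{\mathcal A_{\ell+1}}\mu\ \ge\ \max_{\mathcal A_\ell}\mu-\rho_\ell w_\ell.\tag{7}$$

**Step 3. The width decays geometrically.** If $a$ survives this phase, then $0\le\mu_{b_\ell}-\mu_{s(a)}\le Bh_\ell$ by Lemmas 1 and 3. By (6),
$$w_{\ell+1}\le\tfrac{11}9Bh_\ell+\tfrac14w_\ell.$$
We have $w_0\le S$ and $\frac{11}9+\frac54<\frac52$. By induction, $w_\ell\le5Bh_\ell$ in all reliable phases and in the first unreliable one.

**Step 4. Reliable phases are short.** A query uses $O(\log n)$ pivots. By Lemma 3, it lasts at most
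$$q=O\big(D\log^2n/(\gamma h_\ell)^2\big)$$
rounds. If $N_\ell\le8q$, then $N_\ell\le\sqrt{8qn}$, because $N_\ell\le n$.

Otherwise, consider the queries that begin once $N_\ell/2$ rounds of the phase have elapsed. At least $N_\ell/(2q)-2\ge N_\ell/(4q)$ of them are completed, even if the horizon interrupts the phase. Each begins with $\rho\ge N_\ell/(16n)$. Lemma 4 therefore gives $N_\ell/(4q)=O(Dn\log n/N_\ell)$. In both cases,
$$N_\ell=O\big(\sqrt{qDn\log n}\big)=O\Big(\frac{d\sqrt n\,\log^{5/2}n}{\gamma h_\ell}\Big).\tag{8}$$

Line 4 of the algorithm uses at most $N_\ell$ further rounds. Indeed, it makes one call per insertion, and each insertion has already made a longer call at level $\lambda_\ell<h_\ell$.

**Step 5. Conclusion.** By (7), an action played in a reliable phase $\ell$ has gap at most $w_\ell+\sum_{j<\ell}\rho_jw_j$. If a first unreliable phase $\ell_0$ is reached, all actions played from then on lie in $\mathcal A_{\ell_0}$ and obey the same bound with $\ell=\ell_0$. Since $n\rho_j=N_j/8$, the regret on $\mathcal G$ is at most
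$$3\sum_{\ell\text{ reliable}}N_\ell w_\ell+n\,w_{\ell_0},$$
where the last term is absent if $\ell_0$ is not reached.

By Step 1, Step 3 and (8), the sum is $O(Bd\sqrt n\log^{7/2}n/\gamma)$. Unreliability means $h_{\ell_0}<9\cdot576\,M\eta/\gamma$, so $nw_{\ell_0}=O(B\eta n\sqrt{d\log n}/\gamma)$. ∎

### A.5 Proof of Theorem 5: Regret of `KS-Exp4`

Let $q=\frac32\big(\eta+\log(2Jn)/m\big)$ and $\zeta=2q+1/n$.

**Step 1. With probability at least $1-1/n$, some expert $e^\star$ with function $f^\star$ satisfies**
$$P\big((h_{e^\star}(x)-x,\,h_{e^\star}(x)]\big)\ge(1-\gamma_0/2)\,C(x)-\zeta\qquad\text{for all }x\ge0.\tag{9}$$

For $1\le j\le J$, let $c_j=(1-\gamma_0/2)^j$, and let $I_j$ be a shortest closed interval of $P$-mass at least $c_j$. Such an interval exists, because a minimizing sequence is bounded by tightness and any limit interval retains the mass.

Suppose $c_j>2q$ and write $I_j=[l,r]$. Taking quantiles gives $l\le l'\le r'\le r$ with
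$$P([l,l'])\ge q,\qquad P([r',r])\ge q,\qquad P([l',r'])\ge c_j-2q.$$
Each of the $m$ residuals of $f^\star$ falls in $[l,l']$ with conditional probability at least $2q/3-\eta=\log(2Jn)/m$. The same holds for $[r',r]$. With probability at least $1-1/n$, all these sets, of which there are at most $2J$, are hit.

On that event, for every $j$ there is an interval with residual endpoints, no longer than $I_j$, of mass at least $c_j-2q$. When $c_j\le2q$, a single residual serves as this interval. Let $e^\star$ list these intervals in the order of $j$.

If $C(x)\le c_J$, then (9) is trivial, because $c_J\le1/n$. Otherwise let $j$ be the first index with $c_j<C(x)$, so that $c_j\ge(1-\gamma_0/2)C(x)$. Some half-open interval of length $x$ has mass greater than $c_j$, so $I_j$ has length less than $x$. The interval selected by $h_{e^\star}(x)$ thus has index at most $j$, and hence mass at least $c_j-2q$. It is contained in $(h_{e^\star}(x)-x,h_{e^\star}(x)]$, which proves (9).

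**Step 2. The loss of $e^\star$ controls the regret.** Condition on the first $m$ rounds and assume (9). In round $t$, let $a=a_{e^\star}$, which is optimal. Let $b=a_{e'}$ have gap $\Delta$, and put $\tau=C(\Delta)$.

By (9), $F_b-F_a$ is at least $(1-\gamma_0/2)\tau-\zeta$ at $y_{e^\star}(b)$. It is nonnegative at $y_{e'}(a)$. Write $\mathbb E_t$ for expectation given the past and $x_t$. Applying Lemma 2 at both thresholds gives
$$-\mathbb E_t\,g_t(e^\star,e')\ge\big((1-\varepsilon)(1-\gamma_0/2)-2\varepsilon\kappa\big)\tau-\zeta-4\eta\ge\frac{\gamma_0\Delta}{8S}-\zeta-4\eta.$$
Averaging over $e'\sim v_t$, we obtain
$$-\mathbb E_tL_t(e^\star)\ge\frac{\gamma_0}{8S}\,\mathbb E_t\Delta_{A_t}-\zeta-4\eta.\tag{10}$$

**Step 3. Exponential weights.** Since $g_t$ is antisymmetric, $\sum_ev_t(e)L_t(e)=0$. If $a_e=A_t$, then $0\le L_t(e)\le2/p_t(A_t)$. Otherwise, $-2\le L_t(e)\le0$. Hence $\alpha L_t\ge-1$, and
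$$\mathbb E_t\sum_ev_t(e)L_t(e)^2\le\mathbb E_t\big[4/p_t(A_t)+4\big]\le8k.$$
Using $e^{-u}\le1-u+u^2$ for $u\ge-1$, the logarithm of the total unnormalized weight grows in round $t$ by at most $\alpha^2\sum_ev_t(e)L_t(e)^2$. Comparing the total weight with the weight of $e^\star$ gives
$$-\mathbb E\sum_{t>m}L_t(e^\star)\le\frac{\log E}\alpha+8\alpha kn.$$

We have $\log E=O(\log|\mathcal F|+\gamma_0^{-1}\log^2n)$. If $\log E>2kn$, the theorem follows from the trivial bound $Sn$. Otherwise the right side above equals $2\sqrt{8kn\log E}$. Summing (10), and adding the first $m$ rounds and the failure event of Step 1, we get
$$\mathfrak R_n\le S(m+1)+\frac{8S}{\gamma_0}\Big(2\sqrt{8kn\log E}+n(\zeta+4\eta)\Big).$$
Finally, $n\zeta=O(\eta n+\sqrt n\log(Jn))$ and $\log(Jn)=O(\sqrt{J\log n})$, which gives the stated bound. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1: Location model

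Part 1 follows from $(F_b-F_a)(y)=P((y-\mu_a,y-\mu_b])$.

For part 2, monotonicity is clear, and $C(jx)\le jC(x)$ follows by splitting an interval into $j$ equal pieces. For $0<x\le S$, this gives $\frac12\le C(S)\le\lceil S/x\rceil C(x)\le2SC(x)/x$.

For part 3, first let $p$ be a unimodal density with mode $y_0$. The function $p(y)-p(y-x)$ is nonnegative for $y<y_0$, nonincreasing on $(y_0,y_0+x)$, and nonpositive for $y>y_0+x$. It thus passes from nonnegative to nonpositive at some point $y_1$. The total variation between $p$ and its shift is then the mass of $(y_1-x,y_1]$.

Now let $P=\sum_{j\le\kappa}\pi_jP^j$ with unimodal components, and let $C_j$ be their concentration functions. The total variation between $P$ and its shift by $x$ is at most $\sum_j\pi_jC_j(x)$. Each term is at most $C(x)$. ∎

### B.2 Proof of Lemma 2: Effect of corruption

The function $x\mapsto W_t((-\infty,y]\mid x)$ takes values in $[0,1]$ and is the same for both arms. Its integrals under $P_a$ and $P_b$ therefore differ by at most $\mathrm{TV}(P_a,P_b)\le\kappa\tau(a,b)$. Now apply (1) to both arms. ∎

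### B.3 Proof of Lemma 3: Far and Order

Write $\tau=\tau(a,b)$. Theorem 2 applies to the test in Far, because $\lambda/12\ge8\eta$. An answer no gives $\tau/3-\lambda/12\le\lambda/4$, that is, $\tau\le\lambda$. An answer yes gives $3\tau/2+\lambda/12>\lambda/4$, that is, $\tau>\lambda/9$.

In the latter case, the first dyadic $r<\gamma\tau/4$ satisfies $r\ge\gamma\tau/8>\gamma\lambda/72\ge8\eta$. So Theorem 2 applies to every test of Order up to this one. None of them stops with the wrong sign. The last one stops if it is reached, since $\gamma\tau-2r>2r$. The test lengths grow geometrically, which gives the stated cost. ∎

### B.4 Proof of Lemma 4: Number of queries

Let $\rho_*=1/(8n)$. Call a sequence $z_1,z_2,\dots$ in $\mathcal A_\ell-\mathcal A_\ell$ *independent* if for each $j$ there is a $\theta_j$ with
$$\langle\theta_j,z_j\rangle^2>\max\Big\{\rho_*^2\,w(\theta_j)^2,\ \sum_{i<j}\langle\theta_j,z_i\rangle^2\Big\}.$$

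**Step 1. An independent sequence of length $m\le n$ has $m\le D$.** This is the elliptical potential argument. Let $d'\le d$ be the dimension of the span of $\mathcal A_\ell-\mathcal A_\ell$, and choose from this set a basis of maximal volume. By Cramer's rule, every $z_j$ has coordinates in $[-1,1]$. The dual coordinates of any $\theta$ lie in $[-w(\theta),w(\theta)]$.

In these coordinates, put $V_j=(\rho_*^2/d')I+\sum_{i<j}z_iz_i^\top$. Then
$$\theta_j^\top V_j\theta_j<2\langle\theta_j,z_j\rangle^2\le2\,(\theta_j^\top V_j\theta_j)(z_j^\top V_j^{-1}z_j).$$
Hence $\det V_{j+1}>\frac32\det V_j$. Bounding the determinant through the trace gives $(3/2)^m\le(1+64dn^3)^d$, so $m\le D$.

**Step 2. Ties.** When $a-s$ is added to $\mathcal T$, the action $s$ did not cover $a$ at the start of the query. The failure of (2) shows that the ties form an independent sequence. There are thus at most $D$ of them.

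**Step 3. A tree with little overlap.** Let $a_1,\dots,a_m$ be the actions inserted by queries that began with $\rho\ge\rho_0$, in chronological order. Let $r_j\in\{1,\dots,m\}$ be the rank of $a_j$ among them in the final list. For $j\ge2$, let $\pi(j)<j$ minimize $|r_j-r_{\pi(j)}|$. Put $z_j=a_j-a_{\pi(j)}$, and let $I_j$ be the interval between $r_j$ and $r_{\pi(j)}$.

We claim that each unit interval $[i,i+1]$ lies in at most $\Lambda=2(1+\log_2n)$ of the $I_j$. Suppose that $j<j'$, that $I_j$ and $I_{j'}$ both contain it, and that $r_j,r_{j'}\le i$. By the choice of $\pi(j')$,
$$i+1-r_{j'}\le r_{\pi(j')}-r_{j'}\le|r_{j'}-r_j|.$$
This forces $r_j<r_{j'}$, and then $i+1-r_{j'}\le\frac12(i+1-r_j)$. So at most $1+\log_2n$ such indices have rank at most $i$. The ranks at least $i+1$ are handled symmetrically, which proves the claim.

**Step 4. Insertions.** When $a_j$ was queried, $a_{\pi(j)}$ was in the list and did not cover it. So some $\theta_j$, nondecreasing along the list at that time, has $|\langle\theta_j,z_j\rangle|>\rho_0w(\theta_j)$. This forces $w(\theta_j)>0$, and we normalize $w(\theta_j)=1$.

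Sort $a_1,\dots,a_{j-1}$ by rank. The increments of $\theta_j$ between neighbours are nonnegative and sum to at most $1$. For $i<j$, the quantity $|\langle\theta_j,z_i\rangle|$ is a sum of such increments. By Step 3, each increment is used at most $\Lambda$ times. Hence
$$\sum_{2\le i<j}|\langle\theta_j,z_i\rangle|\le\Lambda.$$

Now place $z_2,z_3,\dots$ in turn into $\lceil\Lambda/\rho_0\rceil$ buckets. Put $z_j$ in a bucket whose current members satisfy $\sum|\langle\theta_j,z_i\rangle|\le\rho_0$. The last display guarantees that such a bucket exists. In that bucket,
$$\sum\langle\theta_j,z_i\rangle^2\le\rho_0^2<\langle\theta_j,z_j\rangle^2.$$
Since also $\rho_0\ge\rho_*$, every bucket is an independent sequence. Step 1 gives $m\le1+D\lceil\Lambda/\rho_0\rceil$. Adding the ties proves the lemma. ∎

### B.5 Proof of Proposition 1: Dimension and leak

Take $W_t$ to be the identity. It suffices to prove the bound for each of the two terms separately.

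Theorem 24.1 of Lattimore and Szepesvári (2020) states the following. On $[-1,1]^d$ with standard Gaussian noise, every policy has regret at least $e^{-2}d\sqrt n/8$ for some $\theta\in\{\pm n^{-1/2}\}^d$. The optimal actions are vertices, so the bound also holds on $\{-1,1\}^d$. For $n\ge d^2$, these instances have scale $2$.

For the leak we use the construction of Lattimore et al. (2020). Let $u=2\sqrt{\log(4n)/d}$, and suppose first that $u\le1/2$. Hoeffding's inequality for random sign vectors gives $4n$ unit vectors $a_i$ with $|\langle a_i,a_j\rangle|\le u$ for $i\ne j$.

Instance $i$ has $\theta=\Delta a_i$, where $\Delta=\min(1,\eta/u)$. Every arm other than $a_i$ has $|\mu_a|\le\eta$, so (1) allows Nature to display $\mathcal N(0,1)$ on all of them. If every arm displayed $\mathcal N(0,1)$, some $a_i$ would be pulled with probability at most $1/4$. The probability of ever pulling $a_i$ is the same in instance $i$. The regret there is at least $\frac34n\Delta(1-u)\ge3n\Delta/8$.

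If $u>1/2$, then $d=O(\log n)$. Take the arms $\pm e_1$ and $\theta=\pm\eta e_1$. Nature can display $\mathcal N(0,1)$ on both arms, so one of the two instances has regret at least $\eta n$. ∎
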